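\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\title{Learning Manifold Dimensions in Polynomial Time:\\ A Sharp Threshold at Distortion Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global minimizers of the variational autoencoder (VAE) loss are known to reveal the dimension of a data manifold, but it has remained unclear whether any efficient procedure can do the same. We answer this question for data produced from a Gaussian latent variable by a smooth generator of bi-Lipschitz distortion $D$. For every fixed $D$, a globally optimized VAE finds the dimension $r$ to any fixed relative accuracy from polynomially many samples. Computationally, however, there is a sharp transition at $D=2$. When $D<2$, principal component analysis already recovers $r$ up to a constant factor. When $D>2$, assuming the hardness of noisy 3-XOR, there are $r$-dimensional manifolds whose samples no polynomial-time algorithm can distinguish from white Gaussian noise in $r^{1+\Omega(1)}$ dimensions. Above the threshold, therefore, no architecture, initialization or optimizer can guarantee that an efficiently trained model learns the dimension, even up to a small polynomial factor.
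\end{abstract}

\section{Introduction}\label{sec:intro}

Variational autoencoders (VAE) \cite{kingma,rezende} are often applied to data, such as images, whose intrinsic dimension is believed to be far below the ambient dimension \cite{pope}. Their ability to discover this structure now has a substantial theory. Building on \cite{dai}, Zheng, He, Qiu and Wipf \cite{zheng} showed that a globally optimal VAE with Lipschitz encoder and decoder uses as many active latent dimensions as the manifold has dimensions. Later work treats unions of manifolds with a modified model \cite{lu}, and diffusion models have been put to the same use \cite{kamkari}.

These guarantees presuppose the entire data distribution and an exact optimizer. What one would like to know is whether a model trained on a feasible number of samples, for a feasible time, learns the dimension. The evidence is mixed. The loss has no bad local minima for linear decoders \cite{lucas} and for certain single-layer decoders \cite{wipf}. With nonlinear data, on the other hand, training can return too large a dimension \cite{koehler}, and the answer can depend on how the decoder variance is initialized \cite{zheng}. It has not been known whether better design choices could remove such failures, or how much nonlinearity an efficient method can tolerate.

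We measure nonlinearity by the distortion $D$ of the ground-truth generator, which is the product of the Lipschitz constants of an ideal decoder and encoder. Our contributions are as follows:
\begin{enumerate}[label=(\roman*)]
\item Section~\ref{sec:vae} shows that sample size is not the obstacle. For every fixed $D$, an optimal VAE learns the dimension to any fixed relative accuracy from polynomially many samples.
\item Section~\ref{sec:pca} shows that for $D<2$, principal component analysis (PCA) recovers the dimension up to a constant factor.
\item Section~\ref{sec:hard} contains the main result. For every $D>2$ we construct low-dimensional manifolds whose samples are computationally indistinguishable from white noise, provided noisy 3-XOR is hard.
\item Section~\ref{sec:design} deduces that $D=2$ is the threshold for all efficient estimators, that PCA is nearly optimal among them for large $D$ as well, and that efficient VAE training can fail completely.
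\end{enumerate}
The results in (i) and (ii) are unconditional. The negative results rely on Assumption~\ref{as:xor} below.

\section{Learning Manifold Dimensions with Limited Samples and Time}

We first fix the data model and analyze the VAE with unlimited computation. We then turn to efficient methods. Throughout, $|\cdot|$ is the Euclidean norm.

\begin{definition}[Data on a manifold of distortion $D$]\label{def:data}
For $1\le r\le d$ and $D\ge1$, let $\cG(r,d,D)$ be the set of $C^\infty$ maps $g:\R^r\to\R^d$ such that, for some $a>0$,
\begin{equation}\label{eq:bilip}
a|z-z'|\le |g(z)-g(z')|\le aD|z-z'|\qquad\text{for all }z,z'\in\R^r.
\end{equation}
A sample from $g$ is $x=g(z)$ with $z\sim\cN(0,I_r)$. The learner is told neither $r$ nor the scale $a$.
\end{definition}

The image of $g$ is a smooth manifold diffeomorphic to $\R^r$, and the samples carry no noise. After a change of units, $g$ and its inverse are both $\sqrt D$-Lipschitz. This is thus the setting of \cite{zheng}, in the favorable case where the Gaussian prior is exactly right.

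\subsection{VAE Analysis}\label{sec:vae}

We use $\kappa=d$ latent dimensions, the prior $p(z)=\cN(0,I)$, a decoder mean $\mu_x$, and an arbitrary Gaussian encoder $q(z|x)$ with diagonal covariance. Two extra samples $x_0,x_0'$ fix the units: every $x$ is replaced by $(x-x_0)/|x_0-x_0'|$. We write the objective in constrained form \cite{taming}. The usual loss is its Lagrangian, up to a term depending only on the decoder variance $\gamma$.

\begin{definition}[Optimal empirical rate]
Let $\mathcal H_J$ consist of the polynomial maps $\R^d\to\R^d$ of degree at most $J$ whose $P=d\binom{d+J}{J}$ coefficients in the orthonormal Hermite basis are multiples of $1/P$ in $[-P,P]$. Given samples $x_1,\dots,x_N$ and $\delta\in(0,1)$, put
\[
\widehat R=\inf_{q,\ \mu_x\in\mathcal H_J}\ \frac1N\sum_{i}\KL\big[q(z|x_i)\,\|\,p(z)\big]
\quad\text{subject to}\quad \frac1N\sum_i\E_{q(z|x_i)}|x_i-\mu_x(z)|^2\le\delta^2 .
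\]
\end{definition}

\begin{theorem}[Optimal VAEs need only polynomially many samples]\label{thm:vae}
There are absolute constants $C_0,C$ with the following property. Let $g\in\cG(r,d,D)$, $J=\lceil C_0D^2/\delta^2\rceil$ and $N\ge4P\log P$. Then, with probability at least $0.9$,
\[
\left|\frac{\widehat R}{\log(1/\delta)}-r\right|\le \frac{C\log(2D)}{\log(1/\delta)}\,r .
\]
\end{theorem}

An active latent dimension of resolution $\delta$ adds about $\log(1/\delta)$ to the KL term, so $\widehat R/\log(1/\delta)$ is a soft count of active dimensions. For fixed $D$, a sufficiently small constant $\delta$ gives any desired relative accuracy with $N=d^{O(1)}$, however large $r$ is. The proof combines the classical link between rate and dimension \cite{kawabata} with Hermite truncation, which Bizeul and Klartag \cite{bizeul} use for Lipschitz regression.

\subsection{An Efficient Estimator below Distortion Two}\label{sec:pca}

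Let $\Sigma$ be the covariance matrix of $x$, and let $r_{\rm PCA}=\tr\Sigma/\|\Sigma\|_{\rm op}$ be its effective rank.

\begin{theorem}[Learning the dimension using PCA]\label{thm:pca}
Every $g\in\cG(r,d,D)$ satisfies the following:
\begin{enumerate}[label=(\roman*)]
\item $r/D^2\le r_{\rm PCA}\le 2(r+1)^{2D^2}$,
\item if $D<2$, then $r_{\rm PCA}\le\dfrac{3D^2}{4-D^2}\,r$, and
\item $r_{\rm PCA}$ can be estimated within a factor $2$, with probability at least $0.9$, from $O(D^4d^2)$ samples in polynomial time.
\end{enumerate}
\end{theorem}

Part (ii) holds because a generator of distortion below $2$ must keep a constant share of its variance in its linear part. The number $2$ comes from the map $z\mapsto z^{\otimes3}/|z|^2$, which has no linear part and multiplies squared distances by factors in $[3/4,3]$. We show next that this obstacle to PCA becomes an obstacle to every efficient method.

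\subsection{Manifolds That Look Like White Noise}\label{sec:hard}

A quantity is \emph{negligible} if it is $n^{-\omega(1)}$ in the size parameter $n$. Two sequences of distributions are \emph{computationally indistinguishable} if every polynomial-size Boolean circuit accepts them with probabilities that differ negligibly. Real inputs are rounded to the nearest multiple of $2^{-b}$ in $[-2^b,2^b]$, where $b$ may be any polynomial.

\begin{assumption}[Noisy $k$-XOR, written $\mathrm{XOR}(k,s_0)$]\label{as:xor}
Let $\tau$ be a list of $m=\lceil n^{s_0}\rceil$ independent uniform $k$-tuples of distinct elements of $[n]$. Let $\sigma\in\{\pm1\}^n$ be uniform. Label each tuple with the product of the corresponding entries of $\sigma$, and flip each label independently with probability $\eta$. For some $\eta=n^{-\delta_0}$ with $\delta_0>0$, and after conditioning $\tau$ on some event of probability at least $1/2$, the list with these labels is computationally indistinguishable from the list with uniform labels.
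\end{assumption}

This is the sparse parity assumption of \cite{alekhnovich,abw}, a standard assumption in cryptography. It is conjectured for all $k\ge3$ and $1<s_0<k/2$; see \cite{brt,dao}. The conditioning allows one to discard the rare lists with short linear dependencies, such as a repeated tuple. Some such exclusion is needed whenever a negligible advantage is required \cite{dao}. Our threshold result uses only $k=3$ and a single $s_0>1$, however close to $1$.

For odd $k$ let $c_k=\min_{|t|\le1}(1+t+\dots+t^{k-1})$. Then $c_3=3/4$, and $1/2\le c_k\le1$ in general.

\begin{theorem}[Pseudorandom manifolds]\label{thm:hard}
Let $k\ge3$ be odd and assume $\mathrm{XOR}(k,s_0)$. Fix $1<s<s_0$ and $D>\sqrt{k/c_k}$; for $k=3$ this means $D>2$. For all large $r$, with $d=\lceil r^s\rceil$, there is a random generator $g\in\cG(r,d,D)$ such that, for every polynomial $N=N(r)$, a list of $N$ samples from $g$ is computationally indistinguishable from a list of $N$ independent samples from $\cN(0,I_d)$.
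\end{theorem}

Complete proofs appear in the appendices; the idea for $k=3$ is as follows. The signs of a Gaussian vector are uniform and independent of its magnitudes. A monomial $z_iz_jz_l$ is therefore an XOR of three secret bits multiplied by an amplitude that can be made public. Each coordinate of $g$ is essentially a sum of many random monomials of this kind, so $g$ is a sparse sketch of the map $z^{\otimes3}/|z|^2$ above.

Two difficulties remain. First, a sketch sparse enough to be secure badly distorts some distances, whereas \eqref{eq:bilip} must hold everywhere and we can afford no constant loss. We resolve this with a near-isometry that rotates the offending latent coordinates into a linear side channel, which is silent on typical inputs. Second, the samples must be Gaussian to negligible error, which is far beyond the central limit theorem. We apply an exact quantile correction and prove that it changes distances by only a factor $1+o(1)$.

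The closest earlier result is that of Chen, Li, Li and Meka \cite{cllm}, who turn local pseudorandom generators into neural generators that fool polynomial-size discriminators. The idea of applying a local cryptographic function to the signs of a Gaussian seed comes from that work. Their generators are allowed polynomially large Lipschitz constants and are not required to be injective. Hardness is also known for learning one-hidden-layer generators by statistical queries \cite{cll}, and for supervised learning on manifolds \cite{kiani}. To our knowledge, Theorem~\ref{thm:hard} gives the first pseudorandom generator that is an embedding of bounded distortion. By Theorem~\ref{thm:pca}, the constant $2$ cannot be lowered.

\section{On the Limits of Model Design and Training}\label{sec:design}

Theorem~\ref{thm:hard} makes no reference to a particular model, so its consequences apply to every design choice at once.

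\subsection{The Threshold for Efficient Estimators}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Consider algorithms that use $d^{O(1)}$ samples and time, and that must succeed with probability $2/3$ on every $g\in\cG(r,d,D)$ with $r$ large.
\begin{enumerate}[label=(\roman*)]
\item If $D<2$, some algorithm estimates $r$ within a constant factor. If $D>2$ and $\mathrm{XOR}(3,s_0)$ holds, no algorithm returns a value in $[r^{1-c},r^{1+c}]$, for any fixed $0<c<(s_0-1)/(s_0+1)$.
\item For every $D$ and $s>2D^2$, some algorithm tells dimension $r$ from dimension $\lceil r^s\rceil$. If $\mathrm{XOR}(k,s_0)$ holds for all odd $k\ge3$ and $1<s_0<k/2$, none does so for $1<s<D^2/4-1$.
\end{enumerate}
\end{corollary}

Thus an optimal VAE gets within one percent of $r$ from polynomially many samples, while above the threshold every efficient estimator can be wrong by a power of $r$. This covers nearest-neighbor and diffusion-based estimators as well as counts of active dimensions. For large $D$, the power achieved by PCA is optimal up to a constant factor.

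\subsection{The Loss Attained by a Trained VAE}

On data from Definition~\ref{def:data}, the true decoder with a suitable Gaussian encoder attains the loss $\frac{d-r}{2}\log\gamma+O(1)$ as $\gamma\to0$. Efficient training need not improve on the white noise model at all.

\begin{corollary}[Training does no better than white noise]\label{cor:train}
Suppose a polynomial-time algorithm receives samples from the generator of Theorem~\ref{thm:hard} and returns a VAE with any prior, encoder and decoder. For a fresh sample $x$ and $z\sim q(z|x)$, let
\[
\Lambda=\log\frac{p(x|z)\,p(z)}{q(z|x)}-\log \cN(x|0,I_d)
\]
be the amount by which the one-sample evidence lower bound exceeds the white noise log-likelihood. If $\Lambda$ can be simulated within $\pm\frac12$ in polynomial time, up to negligible failure probability, then $\Pr[\Lambda\ge t+1]\le e^{-t}+r^{-\omega(1)}$ for each fixed $t>0$.
\end{corollary}

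Full encoder covariances, learned priors and careful initialization of $\gamma$, all examined in \cite{zheng}, may help on particular datasets. Corollary~\ref{cor:train} shows that they cannot yield a general guarantee.

\subsection{Scope of the Negative Results}

The hardness is a worst-case statement and does not assert that natural images are hard. It also uses the fact that the scale $a$ is unknown. Knowing $a$ would nearly give away the answer, since $\tr\Sigma/a^2\in[r,D^2r]$, and neither positive result needs it. Finally, we bound distortion but not curvature, and our generator includes a random term of polynomially small amplitude for which we claim no short description. Theorem~\ref{thm:vae} shows that this term creates no statistical obstacle.

\section{Conclusion}

For Gaussian generators of bounded distortion, an optimal VAE always learns the manifold dimension approximately from polynomially many samples. Under the noisy 3-XOR assumption, the dimension can be estimated efficiently up to a constant factor when the distortion is below $2$, and cannot when it is above $2$. We leave open the case $D=2$, the best constant factor achievable for $D<2$, and the identification of structure in real data that excludes our construction.

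\appendix
\section*{Appendix}

The letters $c,C$ denote positive constants that may change from line to line. For $g\in\cG(r,d,D)$, let $g=\sum_{j\ge0}g_j$ be its decomposition into orthogonal Hermite components of degree $j$, and let $V_j=\E|g_j(z)|^2$. We use the standard identities
\begin{equation}\label{eq:hermite}
\mathcal D:=\sum_j jV_j=\E\|\nabla g(z)\|_F^2\le a^2D^2r,\qquad
\E|g(z)-g(z')|^2=2\sum_{j\ge1}(1-t^j)V_j,
\end{equation}
where $z,z'$ are standard Gaussian vectors with correlation $t$.

\section{Proof of Theorem 1}

\paragraph{Summary of the Proof} A truncation of $g$ gives a feasible VAE and hence an upper bound on $\widehat R$. A small-ball estimate and a union bound over decoders give the matching lower bound.

\paragraph{Normalization} With probability at least $0.97$, the latent vectors of $x_0,x_0'$ have norm at most $C\sqrt r$ and distance at least $c\sqrt r$. Condition on such a pair. The normalized generator, still called $g$, satisfies $c/D\le a\sqrt r\le C$ and $\E|g(z)|^2\le CD^2$.

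\paragraph{The upper bound} Truncate $g$ at degree $J$ and round its coefficients. If $C_0$ is large, this gives $h\in\mathcal H_J$, depending only on the first $r$ latent coordinates, with
\[
\E|g-h|^2\le \mathcal D/J+1/P\le\delta^2/400 .
\]
Encode $x=g(z)$ by $z'\sim\cN(\sqrt{1-\sigma^2}\,z,\sigma^2I_r)$ in these coordinates, and by the prior in the others. Then $z'$ is marginally standard Gaussian and $\E|z-z'|^2\le2\sigma^2r$. For $\sigma=c\delta/D$ the expected reconstruction error is at most $4a^2D^2\sigma^2r+\delta^2/200\le\delta^2/100$. The KL term at $x$ is at most $r\log(1/\sigma)+|z|^2/2$. By Markov's inequality, with probability at least $0.98$ this VAE is feasible and $\widehat R\le r\log(1/\sigma)+50r$.

\paragraph{The lower bound} Put $\gamma=\delta^2/r$ and $\mathcal Z_h(x)=\int e^{-|x-h(z)|^2/2\gamma}p(z)\,dz$. The Gibbs variational inequality gives, for every encoder,
\begin{equation}\label{eq:gibbs}
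\KL[q(z|x)\|p(z)]+\tfrac1{2\gamma}\E_{q(z|x)}|x-h(z)|^2\ge-\log\mathcal Z_h(x).
\end{equation}
For $y\in\R^d$ let $g(z_y)$ be a nearest point of the manifold. Then $|g(z)-y|\ge\frac12|g(z)-g(z_y)|\ge\frac a2|z-z_y|$. Bounding the Gaussian density by $(2\pi)^{-r/2}$ gives $\E e^{-|g(z)-y|^2/2\gamma}\le(4\gamma/a^2)^{r/2}$. Hence $\E\mathcal Z_h(x)$ obeys the same bound.

By Markov's inequality, $\prod_i\mathcal Z_h(x_i)\le e^N(4\gamma/a^2)^{rN/2}$ for all $h\in\mathcal H_J$, except with probability $(2P^2+1)^Pe^{-N}\le0.01$. Averaging \eqref{eq:gibbs} over the sample then yields
\[
\widehat R\ge\frac r2\log\frac{a^2r}{4\delta^2}-1-\frac r2\ge r\log\frac1\delta-Cr\log(2D).
\]
Together with the upper bound, this proves the theorem. \qed

\section{Proof of Theorem 2}

\paragraph{Summary of the Proof} We show that Hermite components of low degree carry a fixed share of the variance. Their covariance has small rank, which forces a large eigenvalue of $\Sigma$.

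\paragraph{Part (i)} Taking $t=0$ in \eqref{eq:hermite} gives $\tr\Sigma=\sum_{j\ge1}V_j\ge a^2r\ge\mathcal D/D^2$. The Gaussian Poincar\'e inequality gives $\|\Sigma\|_{\rm op}\le a^2D^2$. So $r_{\rm PCA}\ge r/D^2$. With $J=\lfloor2D^2\rfloor$ we have $\sum_{j>J}V_j\le\mathcal D/(J+1)\le\frac12\tr\Sigma$. The covariance of $g_1+\dots+g_J$ is dominated by $\Sigma$, has trace at least $\frac12\tr\Sigma$, and has rank at most $(r+1)^J$. The upper bound follows.

\paragraph{Part (ii)} Take $t=-1/2$, so that $\E|z-z'|^2=3r$. The number $\frac23(1-(-\frac12)^j)$ equals $1$ for $j=1$ and is at most $j/4$ for $j\ge2$. Therefore
\[
\frac{\mathcal D}{D^2}\le a^2r\le\sum_{j\ge1}\tfrac23\big(1-(-\tfrac12)^j\big)V_j\le\tfrac34V_1+\tfrac14\mathcal D .
\]
Thus $V_1\ge\frac{4-D^2}{3D^2}\mathcal D\ge\frac{4-D^2}{3D^2}\tr\Sigma$. The covariance of $g_1$ has rank at most $r$, so $\|\Sigma\|_{\rm op}\ge V_1/r$.

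\paragraph{Part (iii)} From $N$ independent pairs of samples form $\widehat\Sigma=\frac1{2N}\sum_i(x_i-x_i')(x_i-x_i')^\top$. Both $\E\|\widehat\Sigma-\Sigma\|_F^2$ and $\E(\tr\widehat\Sigma-\tr\Sigma)^2$ are at most $\E|x-x'|^4/(4N)\le3D^4(\tr\Sigma)^2/N$. Also $\tr\Sigma\le d\|\Sigma\|_{\rm op}$. For $N\ge CD^4d^2$, Chebyshev's inequality shows that the trace and the operator norm both have relative error at most $1/3$ with probability $0.9$. \qed

\section{Proof of Theorem 3}

\paragraph{Summary of the Proof} The argument has five steps.
\begin{enumerate}
\item Section~\ref{ap:tuples} proves uniform estimates for sums of random monomials.
\item Section~\ref{ap:pre} maps the latent space nearly isometrically into the product of a side channel and a set on which these sums behave well.
\item Section~\ref{ap:geom} builds a map $g_0$ with distortion $\sqrt{k/c_k}+o(1)$.
\item Section~\ref{ap:corr} adds a correction with small Lipschitz constant to obtain $g$.
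\item Section~\ref{ap:red} converts noisy parities into samples from $g$, and uniform labels into white noise.
\end{enumerate}

\paragraph{Conventions} Put $n=r+1$, $\ell=\log n$ and $Q=[-\ell^2,\ell^2]^n$. Constants may now depend on $k,s,s_0,\delta_0$, and $\tO$ hides powers of $\ell$. An event is \emph{overwhelming} if its complement has negligible probability. A \emph{near-isometry} multiplies all distances by $1+o(1)$, uniformly. Vectors are multiplied entrywise. Set
\[
\epsilon=n^{-\beta},\qquad B=\lceil\epsilon^{-24}\rceil,
\]
where the constant $\beta>0$ is so small that, for large $n$,
\begin{equation}\label{eq:params}
\eta\le\epsilon^2,\qquad dB\le m,\qquad (n/d)^{1/6}+1/n\le B^{-2}.
\end{equation}
Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

We twice use the following observation. Let $F$ be a distribution function with density $f$. Suppose that $|F-\Phi|+|f-\varphi|\le\rho\varphi$ on $[-K,K]$, where $K\ge1$ and $K\rho=o(1)$. Then $T=\Phi^{-1}\circ F$ satisfies
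\begin{equation}\label{eq:quantile}
|T(t)-t|\le2\rho,\qquad \frac{\varphi(T(t))}{\varphi(t)}=1+O(K\rho),\qquad T'(t)=1+O(K\rho)\qquad(|t|\le K).
\end{equation}
Indeed, $\Phi(t\pm2\rho)-\Phi(t)=\pm2\rho\varphi(t)(1+O(K\rho))$ gives the first bound. The first implies the second, and $T'=f/\varphi(T)$ gives the third.

\subsection{Sums of random monomials}\label{ap:tuples}

Each output coordinate $\alpha\in[d]$ receives a \emph{block} of tuples $\tau(\alpha,i)$ and independent uniform signs $\xi_{\alpha i}$, for $i\in[B+3]$. The tuples with $i\le B$ are the first $dB$ tuples of the list in Assumption~\ref{as:xor}. The other three in each block are drawn afresh. For $\bv=(v^1,\dots,v^k)\in(\R^n)^k$ define
\[
(A_i\bv)_\alpha=\prod_{h=1}^k v^h_{\tau(\alpha,i)_h},\qquad \pi(\bv)=\prod_{h=1}^k\Big(\frac1n\sum_l v^h_l\Big).
\]
Write $\xi_i=(\xi_{\alpha i})_\alpha$, $\langle\cdot,\cdot\rangle_*=\frac nd\langle\cdot,\cdot\rangle$ and $\|\cdot\|_*=\sqrt{n/d}\,|\cdot|$. For $j=1,2$ let
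\[
\|\bv\|_{(j)}=\min_{H\subseteq[k],\,|H|=j}\ \prod_{h\in H}|v^h|\prod_{h\notin H}\|v^h\|_\infty .
\]
Note that $\|\bv\|_{(2)}\le\sqrt n\,\|\bv\|_{(1)}$ and $|\pi(\bv)|\le\|\bv\|_{(1)}/\sqrt n$.

\begin{lemma}\label{lem:disc}
With overwhelming probability, for all $i\ne i'$ and all $\bv,\bv'$:
\begin{enumerate}[label=(\alph*)]
\item $|\langle A_i\bv,\one\rangle_*-n\pi(\bv)|\le CB^{-2}\|\bv\|_{(2)}$;
\item $|\langle A_i\bv,A_{i'}\bv'\rangle_*-n\pi(\bv)\pi(\bv')|\le CB^{-2}\|\bv\|_{(1)}\|\bv'\|_{(1)}$;
\item $|\langle \xi_iA_i\bv,\xi_{i'}A_{i'}\bv'\rangle_*|\le CB^{-2}\|\bv\|_{(1)}\|\bv'\|_{(1)}$;
\item for all $h,l$, the number of $\alpha$ with $\tau(\alpha,i)_h=l$ is $(1+O(B^{-2}))d/n$, and no index occurs more than $\ell$ times in one block.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditioning in Assumption~\ref{as:xor} at most doubles probabilities, so we may treat the tuples as independent. Put $\Delta=d/n$. The first claim in (d) follows from Chernoff's bound. The second fails with probability at most $dn(k(B+3)/n)^\ell$, which is negligible since $B\le\sqrt n$.

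After rescaling and reordering factors, each inner product in (a)--(c) has the form
\begin{equation}\label{eq:form}
\Delta^{-1}\sum_{\alpha\le d}\xi^\alpha\prod_{h\le q}v^h_{\tau^\alpha_h},\qquad |v^1|,|v^2|\le1,\quad \|v^h\|_\infty\le1\ \ (h\ge3).
\end{equation}
Here $q\le2k$, the pairs $(\tau^\alpha,\xi^\alpha)$ are i.i.d., $|\xi^\alpha|=1$, and $(\tau^\alpha_1,\tau^\alpha_2)$ takes each value with probability at most $2/n^2$. We show that \eqref{eq:form} is uniformly within $C\Delta^{-1/6}$ of its mean. Following \cite{fks}, we treat large and small entries separately.

Let $\mathsf M$ be the $n\times n$ matrix that counts the pairs $(\tau_1^\alpha,\tau_2^\alpha)$. Then $\mathsf M-\E\mathsf M$ is a sum of independent centered matrices of norm at most $2$, with variance parameter at most $2\Delta$. The matrix Bernstein inequality \cite[Theorem 1.6]{tropp} states that
\[
\Pr[\|\mathsf M-\E\mathsf M\|_{\rm op}\ge t]\le2n\exp\Big(-\frac{t^2/2}{2\Delta+2t/3}\Big).
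\]
So $\|\mathsf M-\E\mathsf M\|_{\rm op}\le\ell\sqrt\Delta$ with overwhelming probability.

Let $K=\Delta^{1/6}$. Split each of $v^1,v^2$ into the entries exceeding $K/\sqrt n$ in absolute value and the rest. The large part has $\ell_1$ norm at most $\sqrt n/K$. Taking absolute values, each term of the resulting expansion that involves a large part is at most $2/K+\ell/\sqrt\Delta$, and so is its mean.

For the remaining term, the deviation from the mean is multilinear on a product of cubes. It is therefore maximized at one of $2^{qn}$ vertices. At a vertex each summand is at most $K^2/d$ in absolute value. Hoeffding's inequality and a union bound give a deviation of at most $CK^2/\sqrt\Delta$ with overwhelming probability. This proves the claim about \eqref{eq:form}, and there are only polynomially many choices of $i,i'$ and of the order of factors.

It remains to compute the means. If the $k$ indices of a tuple were independent, $(A_i\bv)_\alpha$ would have mean $\pi(\bv)$ and absolute mean at most $\|\bv\|_{(2)}/n$. The event that two given indices coincide contributes at most $\|\bv\|_{(2)}/n^2$ to the latter. Hence $\E(A_i\bv)_\alpha=\pi(\bv)+O(n^{-2})\|\bv\|_{(2)}$. With \eqref{eq:params} this gives (a), and by independence (b). The mean in (c) is zero.
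\end{proof}

If the conclusion of Lemma~\ref{lem:disc} fails, we let $g$ be a linear isometry. From now on assume that it holds. For $p\in\R^n$ define
\[
y_{\alpha i}(p)=B^{-1/2}\xi_{\alpha i}\prod_hp_{\tau(\alpha,i)_h},\qquad S_\alpha(p)=\sum_{i\le B}y_{\alpha i}(p),\qquad W_\alpha(p)=|y_\alpha(p)|^2-\Big(\frac{|p|^2}n\Big)^k,
\]
where $y_\alpha=(y_{\alpha i})_{i\le B}$. Also define a form $\mathcal E$ and a vector $e(p)\in\R^n$ by
\[
\mathcal E(\bv)=\frac1B\sum_{i\le B}\langle A_i\bv,\one\rangle_*-n\pi(\bv),\qquad
\langle e(p),v\rangle=\sum_{h=1}^k\mathcal E(p^2,\dots,p^2,\underset{\text{slot }h}{v},p^2,\dots,p^2).
\]
The entry $e_l(p)$ measures how much the sampled monomials misjudge the stretch in direction $l$ at the point $p$.

\begin{lemma}\label{lem:lip}
On $Q$, with the norm $\|\cdot\|_*$ on their targets, the maps $y$ and $S$ are $\tO(1)$-Lipschitz and $W$ is $\tO(B^{-1/2})$-Lipschitz. The map $e$ is $\tO(B^{-2})$-Lipschitz on $Q$ in the Euclidean norm.
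\end{lemma}

\begin{proof}
Replace $p$ by $p'$ (or $p^2$ by $p'^2$) one slot at a time. This writes each difference as a sum of at most $k$ multilinear terms whose arguments satisfy $\|\bv\|_{(1)}=\tO(|p-p'|)$. By (d), $\|A_i\bv\|_*\le2\|\bv\|_{(1)}$. This handles $y$, and together with (c) it handles $S$.

For $W$, expand $\|B^{-1}\sum_{i\le B}(A_i\bv-\pi(\bv)\one)\|_*^2$. The $B$ diagonal inner products are $O(\|\bv\|_{(1)}^2)$. By (a) and (b), the others are $O(B^{-2}\|\bv\|_{(1)}^2)$. The total is $O(\|\bv\|_{(1)}^2/B)$. Finally, (a) gives $|\langle e(p)-e(p'),v\rangle|=\tO(B^{-2})|p-p'||v|$.
\end{proof}

\subsection{Preparing the latent variable}\label{ap:pre}

The sums $S$ will have the right geometry on the set
\[
\mathcal K=\{p\in Q:\ \text{for every }l,\ \ p_l=0\ \text{ or }\ |e_l(p)|\le2\epsilon\}.
\]
We reach this set by slow rotations, a device also used for bi-Lipschitz extension \cite{mmmr}. Fix a smooth $\vartheta:[0,\infty)\to[0,\pi/2]$ that equals $0$ on $[0,\ell]$ and $\pi/2$ on $[\ell^2,\infty)$, with $|t\vartheta'(t)|=O(1/\log\ell)$. For $t\ge t'>0$ and any $\lambda>0$, the inequality $t'\log(t/t')\le t-t'$ gives, uniformly,
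\begin{equation}\label{eq:slow}
t'|\vartheta(t)-\vartheta(t')|+t'|\vartheta(\lambda/t)-\vartheta(\lambda/t')|=o(1)(t-t').
\end{equation}
Hence the curve $\Gamma(t)=(\Gamma_1(t),\Gamma_2(t))=t(\cos\vartheta(|t|),\sin\vartheta(|t|))$ is a smooth near-isometry $\R\to\R^2$. It satisfies $|\Gamma_1|\le\ell^2$ everywhere and $\Gamma(t)=(t,0)$ for $|t|\le\ell$.

\begin{lemma}\label{lem:pre}
There is a smooth near-isometry $z\mapsto(p,w^1,w^2)$ from $\R^r$ into $\mathcal K\times\R^n\times\R^n$ with the following properties for $z\sim\cN(0,I_r)$.
\begin{enumerate}[label=(\alph*)]
\item With overwhelming probability, $w^1=w^2=0$ and $|p|^2=n$, and for all $\alpha$ we have $|S_\alpha(p)|\le\ell^{2k}$ and $|W_\alpha(p)|\le\epsilon$.
\item The law of $p$ is within negligible total variation of a law $\mathcal U$ on the sphere $\{|p|^2=n\}$. This law is invariant under sign changes of coordinates and does not depend on $\tau$ or $\xi$.
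\end{enumerate}
\end{lemma}

\begin{proof}
We compose three near-isometries.

\emph{Step 1: turning the radius into a coordinate.} The density of $|z|$ is proportional to $\rho^{r-1}e^{-\rho^2/2}$. By Taylor expansion, $\sqrt2(|z|-\sqrt n)$ has density $(1+\tO(n^{-1/2}))\varphi$ on $[-\ell^2,\ell^2]$. By Gaussian concentration it has mass $e^{-\Omega(\ell^4)}$ outside. So its quantile map $T$ obeys \eqref{eq:quantile} on $[-2\ell,2\ell]$ with error $\tO(n^{-1/2})$. Put
\[
\psi(\sqrt n+t)=t+\chi(2t/\ell)\big(T(\sqrt2t)/\sqrt2-t\big).
\]
Then $\psi'=1+o(1)$, and $\psi(|z|)$ agrees with an $\cN(0,1/2)$ variable with overwhelming probability. With $t=\psi(|z|)$ define
\[
\varrho=\sqrt{(\sqrt n+\Gamma_2(t))^2-\Gamma_1(t)^2},\qquad u^0=\big(\varrho\,\hat z,\ \Gamma_1(t)\big)\in\R^n,\qquad \hat z=z/|z| .
\]
When $\big||z|-\sqrt n\big|\ge\ell^2$ we have $u^0=(z,0)$, so the map is smooth at the origin too. The function $\varrho-\sqrt n-\Gamma_2(t)$ has derivative $\tO(n^{-1/2})$. Hence $|z|\mapsto(\varrho,\Gamma_1(t))$ is a near-isometry, and $\varrho=(1+o(1))|z|$. Comparing
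\[
|u^0-u^{0\prime}|^2=|(\varrho,\Gamma_1(t))-(\varrho',\Gamma_1(t'))|^2+\varrho\varrho'|\hat z-\hat z'|^2
\]
with $|z-z'|^2=(|z|-|z'|)^2+|z||z'||\hat z-\hat z'|^2$ shows that $z\mapsto u^0$ is a near-isometry.

\emph{Step 2: removing large entries.} Put $(u_l,w^1_l)=\Gamma(u^0_l)$ for each $l$. This is a near-isometry, and $u\in Q$.

\emph{Step 3: removing misjudged coordinates.} Define $p$ and $w^2$ by
\begin{equation}\label{eq:fixed}
p_l=u_l\cos\Theta_l(p),\qquad w^2_l=u_l\sin\Theta_l(p),\qquad \Theta_l(p)=\tfrac\pi2\big(1-\chi(e_l(p)/\epsilon)\big).
\end{equation}
By Lemma~\ref{lem:lip}, $\ell^2\Theta$ has Lipschitz constant $\tO(B^{-2}/\epsilon)=o(1)$ on $Q$. So $p\mapsto u\cos\Theta(p)$ is a contraction of $Q$ and has a unique fixed point. The fixed point is smooth in $u$ by the implicit function theorem. It lies in $\mathcal K$, because $|e_l(p)|>2\epsilon$ forces $\cos\Theta_l(p)=0$. The distance between $(p,w^2)$ and $(p',w^{2\prime})$ differs from $|u-u'|$ by at most $\ell^2|\Theta(p)-\Theta(p')|=o(|p-p'|)$. Hence this step is a near-isometry too.

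\emph{Typical inputs.} With overwhelming probability, $|t|\le\ell$ and $\|u^0\|_\infty\le\ell$. Then $w^1=0$ and $u=(\sqrt{n-t^2}\,\hat z,t)$. Form $G\in Q$ by appending an independent standard Gaussian to $z$ and clipping all entries to $[-\ell,\ell]$. With overwhelming probability $|u-G|=O(\ell)$. By Gaussian concentration, any fixed $\lambda$-Lipschitz $f:Q\to\R$ therefore satisfies $|f(u)-\E f(G)|=O(\lambda\ell)$ with overwhelming probability. Lemmas~\ref{lem:disc}(d) and~\ref{lem:lip} give the following values:
\[
\begin{array}{c|ccc}
f& e_l& S_\alpha& |y_\alpha|^2\\ \hline
\lambda&\tO(B^{-2})&O(\ell^{2k-3/2})&\tO(B^{-1/2})\\
\E f(G)&O(B^{-2})&0&1-n^{-\omega(1)}
\end{array}
\]
For the last two columns we used that the squared multiplicities of the indices in a block sum to $O(B\ell)$. In particular $|e_l(u)|\le\epsilon$ for all $l$. So $p=u$ solves \eqref{eq:fixed} with $w^2=0$, and (a) follows.

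For (b), let $\mathcal U$ be the law of $(\sqrt{n-t^2}\,\hat z,t)$ when $t$ is independent of $\hat z$ and has law $\cN(0,1/2)$ conditioned on $|t|\le\ell$.
\end{proof}

\subsection{A map with the required distortion}\label{ap:geom}

With $p=p(z)$, define
\[
\omega(p)=\Big(\frac{\sqrt n}{|p|}\Big)^{k-1}\cos\vartheta\Big(\frac{\sqrt n}{|p|}\Big),\qquad w^3=p\,\sin\vartheta\Big(\frac{\sqrt n}{|p|}\Big).
\]
For $|p|\le\sqrt n/\ell^2$ these equal $0$ and $p$. So both are smooth, $\omega=\tO(1)$ and $|\nabla\omega|=\tO(n^{-1/2})$. Let
\[
g_0(z)=\omega(p)S(p)+\sum_{j=1}^3\xi_{B+j}A_{B+j}(w^j,\one,\dots,\one).
\]

\begin{lemma}\label{lem:geom}
For all $z,z'$, \ $(c_k-o(1))|z-z'|^2\le\|g_0(z)-g_0(z')\|_*^2\le(k+o(1))|z-z'|^2$.
\end{lemma}

\begin{proof}
\emph{The full tensor.} Let $M(p)=p^{\otimes k}/|p|^{k-1}$, with $M(0)=0$. If $p,p'$ have norms $\rho\ge\rho'$ and their angle has cosine $t$, then
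\[
|M(p)-M(p')|^2=(\rho-\rho')^2+2\rho\rho'(1-t^k),\qquad |p-p'|^2=(\rho-\rho')^2+2\rho\rho'(1-t).
\]
So $M$ multiplies squared distances by factors in $[c_k,k]$. The same holds for $p\mapsto(M(p)\cos\theta,p\sin\theta)$ with any fixed angle $\theta$. Now take $\theta=\vartheta(\sqrt n/|p|)$, so that the map becomes $(M_1(p),w^3)$ with $M_1(p)=\omega(p)n^{-(k-1)/2}p^{\otimes k}$. By \eqref{eq:slow}, using the angle of $p$ at the point $p'$ moves the image of $p'$ by $o(\rho-\rho')$. Hence
\begin{equation}\label{eq:model}
(c_k-o(1))|p-p'|^2\le|M_1(p)-M_1(p')|^2+|w^3-w^{3\prime}|^2\le(k+o(1))|p-p'|^2 .
\end{equation}

\emph{The sparse sketch.} Let $p,p'\in\mathcal K$ and $v=p'-p$. We claim that
\begin{equation}\label{eq:sketch}
\|\omega(p')S(p')-\omega(p)S(p)\|_*^2=|M_1(p')-M_1(p)|^2+\tO(\epsilon)|v|^2 .
\end{equation}
For $H\subseteq[k]$, let $\bv^H$ have $v$ in the slots of $H$ and $p$ in the others. Put $a_H=\omega(p')$ for $H\ne\emptyset$, and $a_\emptyset=\omega(p')-\omega(p)=\tO(|v|/\sqrt n)$. By multilinearity,
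\[
\omega(p')S(p')-\omega(p)S(p)=B^{-1/2}\sum_{i\le B}\sum_Ha_H\,\xi_iA_i\bv^H,\qquad |a_H|\,\|\bv^H\|_{(1)}=\tO(|v|).
\]
In the squared norm, the terms with $i\ne i'$ total $\tO(|v|^2/B)$ by Lemma~\ref{lem:disc}(c). The terms with $i=i'$ total
\[
\sum_{H,H'}a_Ha_{H'}\big(n\pi(\bv^H\bv^{H'})+\mathcal E(\bv^H\bv^{H'})\big),
\]
where the tuples are multiplied slot by slot. The terms containing $\pi$ add up to exactly $|M_1(p')-M_1(p)|^2$.

We bound the terms containing $\mathcal E$ by Lemma~\ref{lem:disc}(a). A slot in $H\cup H'$ has Euclidean norm $\tO(|v|)$, and any other slot has norm $\tO(\sqrt n)$. Each empty set among $H,H'$ supplies a factor $\tO(|v|/\sqrt n)$. So every such term is $\tO(B^{-2}|v|^2)$, unless $H=H'$ is a singleton. The singleton terms add up to $\omega(p')^2\sum_le_l(p)v_l^2$.

This last sum is where $\mathcal K$ is used. Indices with $|e_l(p)|\le4\epsilon$ contribute at most $4\epsilon|v|^2$ to it. Suppose that $|e_l(p)|>4\epsilon$ and $v_l\ne0$. Then $p_l=0$, so $p_l'\ne0$, and so $|e_l(p')|\le2\epsilon$. It follows that $|e_l(p)-e_l(p')|\ge\frac12|e_l(p)|\ge2\epsilon$, and therefore
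\[
|e_l(p)|\,v_l^2\le\ell^4\,|e_l(p)-e_l(p')|^2/\epsilon .
\]
By Lemma~\ref{lem:lip}, these indices contribute $\tO(B^{-4}/\epsilon)|v|^2$. This proves \eqref{eq:sketch}.

\emph{The side channel.} By Lemma~\ref{lem:disc}(d), the increment of the $j$-th linear term of $g_0$ has squared $\|\cdot\|_*$ norm $(1+o(1))|w^j-w^{j\prime}|^2$. By Lemma~\ref{lem:disc}(c), its inner products with the increments of the other terms are $\tO(B^{-3/2})|z-z'|^2$. Thus
\[
\|g_0(z)-g_0(z')\|_*^2=|M_1(p)-M_1(p')|^2+\sum_{j=1}^3|w^j-w^{j\prime}|^2+o(|z-z'|^2).
\]
The lemma follows from \eqref{eq:model}, Lemma~\ref{lem:pre} and $c_k\le1\le k$.
\end{proof}

\subsection{Correcting the distribution}\label{ap:corr}

Let $\lambda\in[0,1/2]$ and $y\in\R^B$. Let $X_i$ be independent signs that equal $-1$ with probability $\lambda$, and let $G$ be an independent standard Gaussian. The variable $Y=\sum_iy_iX_i+\epsilon G$ has mean $(1-2\lambda)\sum_iy_i$ and standard deviation
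\[
\varsigma_\lambda(y)=\sqrt{4\lambda(1-\lambda)|y|^2+\epsilon^2}.
\]
Let $F$ be the distribution function of $(Y-\E Y)/\varsigma_\lambda(y)$, and put $T_{\lambda,y}=\Phi^{-1}\circ F$. This is an increasing diffeomorphism of $\R$, jointly smooth in its argument and $y$. It maps the standardized variable to an exact standard Gaussian.

\begin{lemma}\label{lem:clt}
Let $\|y\|_\infty\le\ell^{2k}B^{-1/2}$ and $|t|\le\ell^{3k}$. Then $T=T_{\lambda,y}$ and $T=T_{\lambda,y}^{-1}$ both satisfy
\[
|T(t)-t|+|T'(t)-1|+|\nabla_yT(t)|\le\epsilon .
\]
\end{lemma}

\begin{proof}
Write $v=4\lambda(1-\lambda)$, $\varsigma=\varsigma_\lambda(y)$ and $b=y/\varsigma$. Then $\epsilon\le\varsigma=\tO(1)$ and $1-v|b|^2=\epsilon^2/\varsigma^2$. The Jacobian $\partial b/\partial y=(I-vbb^\top)/\varsigma$ has norm at most $1/\epsilon$. The moment generating function of the standardized variable is $e^{\zeta^2/2}R(\zeta)$, where
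\[
R(\zeta)=\prod_i\rho(b_i\zeta),\qquad\rho(\zeta)=e^{-v\zeta^2/2}\,\E e^{\zeta(X_1-\E X_1)} .
\]
Apply Laplace inversion on the line $\zeta=t+iu$, $u\in\R$. For $f=F'$ it gives
\begin{equation}\label{eq:inversion}
\frac{f(t)-\varphi(t)}{\varphi(t)}=\int(R(\zeta)-1)\varphi(u)\,du,\qquad
\frac{F(t)-\Phi(t)}{\varphi(t)}=-\int\frac{R(\zeta)-1}{\zeta}\varphi(u)\,du .
\end{equation}
Let $|t|\le2\ell^{3k}$. Near the origin, $\log\rho(\zeta)=O(|\zeta|^3)$ and $(\log\rho)'(\zeta)=O(|\zeta|^2)$, uniformly in $\lambda$. By the choice of $B$,
\[
\|b\|_\infty=\tO(\epsilon^{11}),\qquad\sum_i|b_i|^3=\tO(\epsilon^9),\qquad\Big(\sum_ib_i^4\Big)^{1/2}=\tO(\epsilon^{10}).
\]
For $|u|\le\epsilon^{-2}$ it follows that $|R(\zeta)-1|+|\nabla_yR(\zeta)|=\tO(\epsilon^9|\zeta|^3)$.

For every $u$ we have $|\rho(b_i\zeta)|\le\rho(b_it)e^{vb_i^2u^2/2}$. The same bound holds for $\partial_{b_i}\rho(b_i\zeta)$ with an extra factor $2|\zeta|+|b_i||\zeta|^2$. Since $R(t)\le2$,
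\[
(|R(\zeta)|+|\nabla_yR(\zeta)|)\,\varphi(u)\le n^{O(1)}(1+u^2)e^{-\epsilon^2u^2/(2\varsigma^2)} .
\]
The integral of this over $|u|>\epsilon^{-2}$ is negligible. The bound also justifies differentiating \eqref{eq:inversion} in $y$. We obtain
\[
|f-\varphi|+|F-\Phi|+|\nabla_yF|=\tO(\epsilon^9)\varphi\qquad\text{on }[-2\ell^{3k},2\ell^{3k}].
\]
Now \eqref{eq:quantile} and $\nabla_yT=\nabla_yF/\varphi(T)$ give the claim for $T_{\lambda,y}$ on this larger interval, with error $\tO(\epsilon^9)$. Implicit differentiation gives it for the inverse.
\end{proof}

The noise in the parities has to be imitated by a deterministic function of $z$. The next lemma supplies one, using diagonally shifted grids as in \cite{chan}.

\begin{lemma}\label{lem:field}
There is a random smooth map $\nu:\R^r\to[-2\ell^2,2\ell^2]^d$ that is always $\tO(1)$-Lipschitz into $\|\cdot\|_*$ and has the following property. For polynomially many independent $z_j\sim\cN(0,I_r)$, the law of $(z_j,\nu(z_j))_j$ is within negligible total variation of the law of $(z_j,\nu_j)_j$, where the $\nu_j\sim\cN(0,I_d)$ are independent of each other and of all $z_j$.
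\end{lemma}

\begin{proof}
Let $J=\lceil\ell^2\rceil$. Choose $\lfloor r/J\rfloor$ disjoint groups of $J$ latent coordinates, and distribute the outputs $\alpha$ evenly among them. Let $f:\R\to[0,1]$ be smooth and $1$-periodic, with $|f'|=O(J)$, equal to $0$ near the integers and equal to $1$ at distance at least $1/(2J+2)$ from them. For $v\in\R^J$ and $0\le h\le J$ put $f_h(v)=\prod_if(v_i+\frac h{J+1})$. Each coordinate of $v$ produces a factor different from $1$ for at most one $h$. So some $f_h(v)$ equals $1$.

Take independent standard Gaussians $G_{\alpha,h,c}$, for $c\in\mathbb Z^J$, each conditioned to lie in $[-\ell,\ell]$. If $v$ is the part of $z$ in the group of $\alpha$, set
\[
\nu_\alpha(z)=\Big(\sum_hf_h(v)^2\Big)^{-1/2}\sum_hf_h(v)\,G_{\alpha,h,\lfloor v+h\one/(J+1)\rfloor}.
\]
This is smooth, because $f_h$ vanishes near the cell boundaries of the $h$-th grid. It is bounded by $\ell\sqrt{J+1}\le2\ell^2$ and is $\tO(1)$-Lipschitz in $v$. Each group serves $\tO(d/n)$ outputs, which gives the stated Lipschitz bound.

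Two independent samples share a cell of a given grid with probability at most $(2\pi)^{-J/2}$, which is negligible. If no cell is shared, the values $\nu_\alpha(z_j)$ are unit-norm combinations of disjoint sets of the variables $G_{\alpha,h,c}$. Only polynomially many of these variables are involved, so their conditioning has negligible effect.
\end{proof}

\paragraph{The generator} Treating $S,W,\nu\in\R$ and $y\in\R^B$ as free variables, define
\begin{align*}
\Xi(S,W,y,\nu)&=T_{1/2,y}\left(\frac{(1-2\eta)S+\varsigma_\eta(y)\,T_{\eta,y}^{-1}(\nu)}{\sqrt{1+W+\epsilon^2}}\right),\\
\Psi(S,W,y,\nu)&=\chi(S/\ell^{2k})\,\chi(W/\epsilon)\,\big(\Xi(S,W,y,\nu)-S\big),
\end{align*}
with $\Psi=0$ wherever a cutoff vanishes. Draw the map $\nu$ independently of $\tau$ and $\xi$. Our generator is the smooth map
\[
g(z)_\alpha=g_0(z)_\alpha+\Psi\big(S_\alpha(p),W_\alpha(p),y_\alpha(p),\nu_\alpha(z)\big),\qquad p=p(z).
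\]

The arguments of $\Psi$ stay in the convex set where $\|y\|_\infty\le\ell^{2k}B^{-1/2}$ and $|\nu|\le2\ell^2$. There, $\eta\le\epsilon^2$ gives $\varsigma_\eta=\tO(\epsilon)$ and $|\nabla\varsigma_\eta|\le2\epsilon$. On the support of the cutoffs, Lemma~\ref{lem:clt} shows that $\Xi-S$ and its derivatives in $S$, $y$ and $\nu$ are $\tO(\epsilon)$, while its derivative in $W$ is $\tO(1)$. The same derivative bounds therefore hold for $\Psi$ on the whole convex set.

By Lemmas~\ref{lem:lip}, \ref{lem:pre} and~\ref{lem:field}, the map $g-g_0$ is Lipschitz into $\|\cdot\|_*$ with constant $\tO(\epsilon+B^{-1/2})=o(1)$. Lemma~\ref{lem:geom} now shows that $g$ has distortion at most $\sqrt{k/c_k}+o(1)$. Hence $g\in\cG(r,d,D)$ for large $r$.

\subsection{The reduction}\label{ap:red}

As in average-case reductions between planted problems \cite{bbh}, we match both hypotheses in total variation.

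\paragraph{Samples from $g$} On the event of Lemma~\ref{lem:pre}(a), we have $\omega(p)=1$, the side channel vanishes, and both cutoffs equal $1$. Apply Lemmas~\ref{lem:field} and~\ref{lem:pre}(b). Given $\tau$ and $\xi$, a list of $N$ samples from $g$ is then within negligible total variation of $N$ independent copies of
\begin{equation}\label{eq:ideal}
\big(\Xi(S_\alpha(p),W_\alpha(p),y_\alpha(p),\nu_\alpha)\big)_{\alpha\le d},\qquad p\sim\mathcal U,\quad\nu\sim\cN(0,I_d)\ \text{ independent}.
\end{equation}

\paragraph{From labels to a sample} Suppose we are given $\tau$, $\xi$ and labels $L_{\alpha i}\in\{\pm1\}$ for $\alpha\le d$, $i\le B$. Draw a vector from $\mathcal U$, and let $\bar p$ be its vector of absolute values. Put $\bar y_\alpha=y_\alpha(\bar p)$. With independent standard Gaussians $G_\alpha$, output
\begin{equation}\label{eq:reduction}
x_\alpha=T_{1/2,\bar y_\alpha}\left(\frac{Y_\alpha}{\varsigma_{1/2}(\bar y_\alpha)}\right),\qquad Y_\alpha=\sum_{i\le B}\bar y_{\alpha i}L_{\alpha i}+\epsilon G_\alpha .
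\end{equation}

If the labels are uniform, then by the definition of $T_{1/2,y}$ the output is exactly $\cN(0,I_d)$, whatever $\tau$, $\xi$ and $\bar p$ are.

Suppose instead that the labels are parities of a uniform secret $\sigma$, multiplied by noise signs $X_{\alpha i}$. Put $p=\sigma\bar p$. By sign invariance, $p\sim\mathcal U$. Moreover $Y_\alpha=\sum_iy_{\alpha i}(p)X_{\alpha i}+\epsilon G_\alpha$. Given $p$, the variables
\[
\nu_\alpha=T_{\eta,y_\alpha(p)}\left(\frac{Y_\alpha-(1-2\eta)S_\alpha(p)}{\varsigma_\eta(y_\alpha(p))}\right)
\]
are therefore independent standard Gaussians. The map $T_{1/2,y}$ depends only on the absolute values of the entries of $y$. Since $|p|^2=n$, we also have $\varsigma_{1/2}(\bar y_\alpha)^2=1+W_\alpha(p)+\epsilon^2$. Solving for $Y_\alpha$ in terms of $\nu_\alpha$ shows that \eqref{eq:reduction} has exactly the law \eqref{eq:ideal}.

\paragraph{Many samples} Given $\tau$, both kinds of label vector can be sampled efficiently. By a hybrid argument, Assumption~\ref{as:xor} therefore extends to $N$ label vectors on the same list $\tau$, with independent secrets and noise. The advantage grows by a factor $N$ and stays negligible. Apply \eqref{eq:reduction} to each label vector, with a common $\xi$ and otherwise fresh randomness. A circuit that distinguishes samples of $g$ from white noise then distinguishes noisy parities from uniform labels.

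\paragraph{Finite precision} It remains to implement \eqref{eq:reduction} by a circuit. We have $\Phi(x_\alpha)=H_\alpha(Y_\alpha)$, where
\[
H_\alpha(t)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(tu)}u\,e^{-\epsilon^2u^2/2}\prod_i\cos(\bar y_{\alpha i}u)\,du .
\]
This function is $1/\epsilon$-Lipschitz in $t$ and in each $\bar y_{\alpha i}$, and these arguments are polynomially bounded with overwhelming probability. For any polynomial $b'$, it can be evaluated within $2^{-b'}$ in polynomial time. To do so, truncate the integral at a polynomial limit and integrate a Taylor polynomial of the entire integrand, of polynomial degree.

Binary search against values of $\Phi$ then returns $x_\alpha$ rounded to the distinguisher's precision $b$. It can err only if $\Phi(x_\alpha)$ lies within $2^{1-b'}$ of one of $2^{O(b)}$ thresholds. The variable $\Phi(x_\alpha)$ is uniform under uniform labels, so it has density at most $2^B$ under any distribution of labels. For a large enough polynomial $b'$, the error probability is negligible in both cases.

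Finally, $\xi$, $\bar p$ and the $G_\alpha$ are independent of the input, so their truncated values can be fixed by averaging. A polynomial-size distinguisher for the samples thus yields one for Assumption~\ref{as:xor}. This proves Theorem~\ref{thm:hard}. \qed

\section{Proofs of Corollaries 1 and 2}

\paragraph{Corollary 1} Both positive statements follow from Theorem~\ref{thm:pca}. For the negative ones, note that white noise is generated by the identity map, which belongs to $\cG(d,d,D)$.

In (i), choose $s<s_0$ with $s(1-c)>1+c$. With probability $2/3$, the supposed estimate is at most $r^{1+c}$ on the generator of Theorem~\ref{thm:hard}. With probability $2/3$, it is at least $d^{1-c}>r^{1+c}$ on white noise. This contradicts the theorem.

In (ii), let $k$ be the largest odd integer below $D^2/2$. Then $k/2\ge D^2/4-1>s>1$, so $k\ge3$, and $\sqrt{k/c_k}\le\sqrt{2k}<D$. Apply Theorem~\ref{thm:hard} with any $s_0\in(s,k/2)$. \qed

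\paragraph{Corollary 2} Run the same experiment on white noise. The fresh sample is then independent of the trained model, so $\E e^\Lambda\le1$ and $\Pr[\Lambda\ge t]\le e^{-t}$. Training the model and checking whether the simulated value of $\Lambda$ is at least $t+\frac12$ is a polynomial-time test. On white noise it accepts with probability at most $e^{-t}+r^{-\omega(1)}$. By Theorem~\ref{thm:hard}, the same bound holds on samples from $g$. Outside a negligible event, the test accepts whenever $\Lambda\ge t+1$. \qed

\end{document}
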